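# On the Convergence of Consensus ADMM for the Multi-View Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, El Gamal and El Gamal solve the multi-view information bottleneck by consensus ADMM and state a locally linear rate for smooth, Lipschitz view objectives. For separable objectives, we remove the smoothness, Lipschitz and rank conditions. The penalty threshold then depends only on the weak convexity modulus and the constraint matrices, and it is optimal up to an absolute constant. For the bottleneck problem with a floor or an offset on the consensus variable, the iterates converge from every initialization. For every source, the rate is linear at all but finitely many values of the trade-off parameter. With an offset this needs no further condition. For the exact objective it needs a condition on the limit, which always holds for binary representations. Exceptional values do occur, so the linear rate claimed earlier fails in general.

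## I. Introduction

Multi-view learning combines several observations of one target. The information bottleneck (IB) [3] gives this task an objective: compress the views while keeping what is relevant to the target. Merging the views makes the alphabet exponentially large. Huang, El Gamal and El Gamal [1] therefore give each view its own encoder and enforce agreement by the alternating direction method of multipliers (ADMM). Their main theorem states convergence at a locally linear rate when the view objectives are smooth and Lipschitz, the consensus objective is weakly convex, and the penalty is large.

Two difficulties arise when that theorem is applied to the multi-view IB (MvIB). The first concerns its hypotheses. Entropy is neither smooth nor Lipschitz on the simplex, and the threshold in [1] is finite only for constraint matrices of full row rank, which the consensus matrices never have. The second concerns the rate. The proof in [1] that the Łojasiewicz exponent is $1/2$ uses a lower bound on the gradient that is not uniform near a stationary point. The same step appears in [2].

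In the optimization literature, the analyses [4]–[7] require a block with a Lipschitz gradient. The closest result is that of Lin, Yang, Chen and Ma [8], who allow two nonsmooth blocks. They assume a subtransversality condition and an objective made of a smooth term, a Lipschitz term and a constraint. They obtain convergence for sufficiently large penalties, with rates in terms of an assumed exponent. For the IB under perfect privacy, [9] handles rank deficiency by perturbing the dual update. It assumes uniformly positive iterates and also leaves the exponent undetermined. The exponent is delicate, because IB Hessians have structural kernels [10] and Blahut–Arimoto iterations slow down at phase transitions [11].

We address both difficulties without changing the iteration. Theorem 1 gives an explicit threshold with no smoothness constant, Lipschitz constant or rank condition, in exchange for separability. Theorem 2 proves convergence of the whole sequence for the MvIB and establishes the linear rate outside a finite set of trade-off parameters.

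Several ingredients are borrowed. The comparison with a nearby feasible point and the use of residuals in the potential follow [8]. The combination of proximal and dual values is modeled on Zhang and Luo [12]. Lemma 1 is a version of the proximity argument of [13], [14], and the passage from exponents to rates is that of [18]. Ax's theorem [15] was used to prove finiteness results for Gaussian mixtures in [16] and [17]; the latter credits the approach to Wang.

## II. Multiview Information Bottleneck

### A. Consensus Form

A *source* consists of a distribution $P(y)$ and $V$ channels $P_i(x|y)$ on finite alphabets. All marginals $P(y)$ and $P_i(x)$ are positive. The channels may have zero entries and any rank.

Let $L=|\mathcal Z|\ge2$. View $i$ has an encoder $p_i(z|x)$, and $A_ip_i$ lists the induced distributions $p(z)$ and $p(z|y)$. The consensus variable is $q=(q(z),q(z|y))$. Write $\gamma_i=\gamma\kappa_i$, with fixed weights $\kappa_i>0$ summing to one. With $\psi(s)=s\log s$, put

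$$F_i(p_i)=\gamma_i\sum_{x,z}P_i(x)\psi(p_i(z|x)),$$

$$G(q)=(1-\gamma)\sum_z\psi(q(z)+\eta)-\sum_{y,z}P(y)\psi(q(z|y)+\eta).$$

The problem is

$$\min\ \sum_iF_i(p_i)+G(q)\quad\text{s.t.}\quad A_ip_i=q,\ \ p_i\in\Omega_i,\ \ q\in\Omega_q.\tag{1}$$

Here $\Omega_i$ and $\Omega_q$ are products of simplices whose entries are at least $\varepsilon$ and $\tau$, respectively. The *floors* satisfy $0\le\varepsilon,\tau<1/L$, and the *offset* satisfies $\eta\ge0$.

For $\eta=0$ the objective is exactly $\sum_i\gamma_iI(Z;X^{(i)})-I(Z;Y)$, as in [1]. A small offset changes it by $O(\eta\log(1/\eta))$. If $\tau+\eta>0$, then $G$ is weakly convex with modulus

$$\sigma_G=\max\{1,\gamma-1\}/(\tau+\eta).\tag{2}$$

The solver of [1] uses

$$\mathcal L_c(p,\nu,q)=G(q)+\sum_i\Big[F_i(p_i)+\langle\nu_i,A_ip_i-q\rangle+\frac c2\|A_ip_i-q\|^2\Big].$$

With $\Omega=\prod_i\Omega_i$, it iterates

$$\begin{aligned}p^{k+1}&\in\arg\min_{p\in\Omega}\mathcal L_c(p,\nu^k,q^k),\\ \nu_i^{k+1}&=\nu_i^k+c(A_ip_i^{k+1}-q^k),\\ q^{k+1}&\in\arg\min_{q\in\Omega_q}\mathcal L_c(p^{k+1},\nu^{k+1},q).\end{aligned}\tag{3}$$

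A *run* is any sequence $w^k=(p^k,\nu^k,q^k)$ satisfying (3). A *stationary point* is a Karush–Kuhn–Tucker point of (1).

### B. Row Form

The *row* of a symbol $z$ is $p_z=(p_i(z|x))_{i,x}$. Rows of feasible encoders lie in the space $S$ of vectors $r$ for which each $q_y(r)=\sum_xP_i(x|y)r_i(x)$ is independent of $i$. Put $q_0(r)=\sum_yP(y)q_y(r)$. On the feasible set, the objective is $\Phi(p)=\sum_z\phi(p_z)$, where

$$\phi(r)=\gamma\sum_{i,x}\kappa_iP_i(x)\psi(r_i(x))+(1-\gamma)\psi(q_0(r)+\eta)-\sum_yP(y)\psi(q_y(r)+\eta).$$

For $\eta=0$, the function $\phi$ is homogeneous of degree one on the positive part of $S$.

A positive $\mu\in S$ with $q_0(\mu)=1$ defines the *reweighted source* $P_i(x,y)\mu_i(x)$. These are the sources with the same posteriors $P_i(y|x)$. "Almost every reweighting" refers to Lebesgue measure on the set of such $\mu$.

## III. Main Results

The first result concerns (1) with general data.

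**Assumption A.**

- Each $\Omega_i$, and $\Omega_q$, is the intersection of a closed, possibly unbounded, box with an affine space.
- On these boxes, $F_i$ and $G+\frac{\sigma_G}2\|\cdot\|^2$ are sums of continuous convex functions of single coordinates, where $\sigma_G\ge0$.
- The feasible set of (1) is nonempty and bounded.

Let $B$ be the matrix of all linear equations in (1): the equations $A_ip_i-q=0$ and those defining the affine spaces. Let $\chi\ge1$ be the least number such that

$$\sqrt V\,\|h_q\|\le\chi\|Bh\|$$

whenever $h=(h_p,h_q)$ is supported on linearly independent columns of $B$. This condition number is finite and depends only on $B$ and $V$.

**Theorem 1.** *Let Assumption A hold, and let $c>0$ satisfy*

$$c\ge1000\,\chi^2\sigma_G/V.\tag{4}$$

*Then in every run, the increments of $A_ip_i^k$, $\nu_i^k$ and $q^k$ and the residuals $A_ip_i^k-q^k$ are square summable. Every cluster point is stationary.*

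For the MvIB we obtain the whole sequence and its rate. Convergence is *linear* if $\|w^k-w^*\|=O(\varrho^k)$ for some $\varrho<1$. The constants may depend on the run.

**Theorem 2.** *Fix any source, the weights, $L$, and $\varepsilon,\tau,\eta$ with $\tau+\eta>0$. There is a finite set $E$, of size bounded in terms of $V$ and the alphabet sizes, such that the following hold for every $\gamma>0$ and every $c$ satisfying (4) with (2).*

*(a) Every run converges to a stationary point $w^*$ with positive encoders, and $\|w^k-w^*\|=O(k^{-\alpha})$ for some $\alpha>0$.*

*(b) If $\eta>0$ and $\gamma\notin E$, every run converges linearly.*

*(c) If $\eta=0$ and $\gamma\notin E$, convergence is linear in each of the following cases.*

1. *The rows of $p^*$ are linearly independent once proportional rows are merged. This always holds for $L=2$.*
2. *No floor is active at $w^*$, and $\nabla^2\phi(p_z^*)\succeq0$ on $S$ for all $z$.*

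*(d) Let $\eta=0$. For almost every reweighting of the source, and all but finitely many $\gamma$, convergence is linear whenever no floor is active at $w^*$. Here $\chi$ is that of the reweighted source.*

*Proof sketch.* Complete proofs are in the appendices. A dual step raises the Lagrangian, and without smoothness this rise cannot be charged to the primal step. We therefore put the Lagrangian into the potential with a negative sign and add twice the value of a convexified problem. Separability places a solution of that problem within $\chi$ times the current infeasibility. The remaining errors involve second differences of the iterates. They are absorbed by applying weak convexity across one step and across two steps.

For the rate, suppose that suitably reduced critical points were degenerate for infinitely many $\gamma$. They would then contain an analytic curve along which $\gamma$ is algebraic over the encoder entries. Ax's theorem rules this out. ∎

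The case $\varepsilon=0$ is allowed, so positivity of the encoders is a conclusion. Theorem 2 also covers runs on the full simplices in which all entries of $q^k$ are eventually at least some $\tau>0$, since the tail of such a run is a run with floor $\tau$.

The Hessian condition in (c)2 holds at any positive minimizer of $\Phi$ over all alphabet sizes. Otherwise, splitting a row into $p_z/2\pm h$ would lower $\Phi$.

For $\eta=0$ and limits outside (c) and (d), we claim only the rate in (a).

## IV. Examples

### A. The order of the threshold is optimal

Take $V=1$, $F=0$ on $\mathbb R$, and $A=(1,\alpha)^T$ with $0<\alpha\le1$. Take $G(q)=-\sigma_Gq_1^2/2$ on the box $\mathbb R\times\{0\}$. The feasible set is $\{0\}$, and checking the three pairs of columns of $B$ gives $\chi^2=1+\alpha^{-2}$.

Let $\Pi_1$ and $\Pi_2$ project onto $\operatorname{Im}A$ and $\mathbb R\times\{0\}$. For $c>\sigma_G$, the vector $Ap^k-\nu^k/c$ evolves by the matrix

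$$I-\Pi_1+(1-\sigma_G/c)^{-1}\Pi_2(2\Pi_1-I).$$

Its determinant is $(1-\chi^{-2})/(1-\sigma_G/c)$. Thus some runs diverge exponentially whenever $\sigma_G<c<\chi^2\sigma_G$. The constant in (4) cannot be less than one.

### B. Exceptional parameters exist

Let all alphabets be $\{\pm1\}$, with $Y$ uniform, $P_i(x|y)=(1+\lambda xy)/2$ and $\kappa_i=1/V$. Let $\varepsilon=\tau=\eta=0$, $\gamma<1$ and $\rho:=1/(cV)\le1/8$. Consider the states

$$p_i(z|x)=\tfrac12(1+zxu/\lambda),\qquad q(z)=\tfrac12,\qquad q(z|y)=\tfrac12(1+zyv),$$

with equal multipliers that vanish on the entries $q(z)$ and are proportional to $zy$ on the others.

The $p$-step has a unique minimizer, so by symmetry it preserves this form. The $q$-step preserves it if ties are broken symmetrically for the two values of $y$. Put $g(v)=\frac12[\psi(1+v)+\psi(1-v)]$ and $a(u)=\rho(\gamma/\lambda)\operatorname{artanh}(u/\lambda)$. Then (3) becomes

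$$v^k\in\arg\min_{|v|\le1}\Big\{\tfrac12\big(v-u^k+a(u^k)\big)^2-\rho g(v)\Big\},\qquad u^{k+1}+a(u^{k+1})=v^k+a(u^k).\tag{5}$$

Any $u^1\in(-\lambda,\lambda)$ is obtained by a choice of $\nu^0$.

Since $0\le g\le\log2$, the point $v^k$ is within $\sqrt{2\rho\log2}<1/2$ of the projection of $u^k-a(u^k)$ onto $[-1,1]$. For small $u^k$, it is therefore the unique solution in $(-\frac12,\frac12)$ of $v-\rho\operatorname{artanh}v=u^k-a(u^k)$.

Now take $0<\lambda<1$ and $\gamma=\lambda^2$. Expanding (5) gives

$$u^{k+1}=u^k-\beta(u^k)^3+O((u^k)^5),\qquad\beta=\frac{\rho(\lambda^{-2}-1)}{3(1-\rho^2)}>0.$$

For small $u^1\ne0$ we get $u^k\to0$ and $(u^{k+1})^{-2}-(u^k)^{-2}\to2\beta$. Hence

$$|u^k|\sim(2\beta k)^{-1/2}.$$

This is also a run for the floors $\varepsilon=\tau=1/4$, where the $F_i$ are smooth and Lipschitz and $G$ is weakly convex. The linear rate asserted for this solver in [1] thus fails for every large penalty.

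### C. A floor or an offset is needed

In (5), take $\lambda=1$ and $u^1>0$. Then $u^k>0$ for all $k$. Indeed, if $u^k<1/2$, then $u^k-a(u^k)>0$, so $v^k\ge0$. If $u^k\ge1/2$, then $v^k+a(u^k)>u^k-1/2\ge0$.

The sequence $u^k$ has no limit:

- A limit $u\in(0,1)$ would force $v^k\to u$ and $\gamma\operatorname{artanh}u=\operatorname{artanh}u$.
- As $u^k\to0$, the ratio $u^{k+1}/u^k$ would tend to $(1-\gamma\rho^2)/((1-\rho)(1+\gamma\rho))>1$.
- If $u^k\to1$, then eventually $v^k<-1/2$. By (5), $u^k+a(u^k)$ would then decrease while tending to $+\infty$.

So for $\tau=\eta=0$ the encoders can fail to converge, for every $c\ge8/V$.

### D. Dependent rows can stay degenerate

Let $V=1$, $\eta=0$, $\lambda=1/4$, and

$$P(x,y)=\tfrac1{64}\big[1+\lambda(x_1y_1+x_2y_2+x_1x_3y_1y_3)\big],\qquad x,y\in\{\pm1\}^3.$$

Take four rows $p_{j,\pm}=\frac12m_j(1\pm sx_j)$, $j=1,2$, with $m_1+m_2=1$. Their gradients $\nabla\phi$ agree when $\gamma=\lambda\operatorname{artanh}(\lambda s)/\operatorname{artanh}s$. Varying $m_1$ then gives a segment of critical points.

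The directions $h_{j,\pm}=\frac12x_3(\alpha_j\pm\beta_jx_j)$ with $\alpha_1+\alpha_2=0$ form an invariant subspace of the Hessian. On it, the Hessian equals

$$\frac{\gamma}{1-s^2}\sum_j\frac{\alpha_j^2-2s\alpha_j\beta_j+(1-k_j)\beta_j^2}{m_j},\qquad k_1=\frac{\lambda^2(1-s^2)}{\gamma(1-\lambda^2s^2)},\quad k_2=0.$$

Near $s=1/2$ we have $1-s^2<k_1<1$, since $k_1\approx0.83$ there. Eliminating the $\beta_j$ leaves a positive multiple of

$$\frac1{m_1}\Big(1-\frac{s^2}{1-k_1}\Big)+\frac{1-s^2}{m_2},$$

which vanishes at exactly one $m_1\in(0,1)$. Critical points near that point therefore have arbitrarily small nonzero eigenvalues.

An inequality $|\Phi-\Phi^*|\le C\|\nabla\Phi\|^2$ would force all such eigenvalues to have modulus at least $1/(2C)$. So the exponent $1/2$ fails on a whole interval of $\gamma$, and for $\eta=0$ it cannot be proved without some condition on the limit or the source.

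## V. Conclusion

For separable problems, consensus ADMM needs only weak convexity and a penalty of order $\chi^2\sigma_G/V$. For the MvIB with a floor or an offset, it converges from every initialization, and in the cases of Theorem 2 it converges linearly outside finitely many trade-off values. The constant in (4) has not been optimized, and $\chi$ may be large. The limits are stationary points and need not be global minimizers.

## Appendix A. Convergence Analysis

### A. Preliminaries

We use four published results.

**Hoffman's bound [19].** The distance from a point to a fixed nonempty polyhedron is at most a constant times the violation of its constraints.

**Łojasiewicz inequality (see [18]).** If $f$ is real analytic near a critical point $x^*$, then $|f(x)-f(x^*)|^\theta\le C\|\nabla f(x)\|$ near $x^*$, for some $C$ and some exponent $\theta\in[1/2,1)$.

**Ax's theorem [15, Theorem 3].** Let $\omega_1,\dots,\omega_d$, $d\ge1$, be real analytic on an interval, with no nontrivial rational combination constant. Then $\mathbb R(\omega_1,\dots,\omega_d,e^{\omega_1},\dots,e^{\omega_d})$ has transcendence degree at least $d+1$ over $\mathbb R$.

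**O-minimality [20], [21].** Call a set *definable* if it is given by a first-order formula over the real field with exponentiation.

- A definable subset of $\mathbb R$ is finite or contains an interval.
- The finite members of a definable family have bounded size.
- If a coordinate projection of a definable set has positive measure, then the set has an analytic section over some open ball.

### B. Convergence and Rate Analysis

Put $t=1/c$ and $\sigma=\sigma_G/(cV)$, so that (4) reads $\sigma\chi^2\le10^{-3}$. Write $F=\sum_iF_i$, $Ap=(A_ip_i)_i$ and $\mathbf q=(q,\dots,q)$. Set

$$u^k=Ap^k,\qquad v^k=\mathbf q^k,\qquad a^k=-t\nu^k,\qquad b^k=u^k-v^k-a^k.$$

For $k\ge1$, $p\in\Omega$ and $q\in\Omega_q$, the optimality conditions of (3) give

$$tF(p)\ge tF(p^k)+\langle a^k,Ap-u^k\rangle,\tag{6}$$

$$tG(q)\ge tG(q^k)+\langle b^k,\mathbf q-v^k\rangle-\tfrac\sigma2\|\mathbf q-v^k\|^2.\tag{7}$$

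Define

$$\xi^k=u^{k+1}-u^k,\qquad\zeta^k=a^{k+1}-a^k=v^k-u^{k+1},\qquad d^k=\xi^k+\zeta^k=v^k-u^k,$$

and $n_k^2=\|\xi^k\|^2+\|\zeta^k\|^2$. Then

$$b^k=-\xi^k-a^{k+1},\qquad\delta^k:=v^{k+1}-v^k=d^{k+1}-\zeta^k,\qquad b^{k+1}-b^k=\xi^k-d^{k+1}.\tag{8}$$

Let $m^k$ be the minimum, over the feasible set of (1), of the separable convex function

$$M_k(p,q)=tF(p)+tG(q)+\langle\xi^k,\mathbf q-v^k\rangle+\tfrac\sigma2\|\mathbf q-v^k\|^2.$$

Add (6) at $k+1$ to (7) at $k$. On $\Omega\times\Omega_q$ this gives

$$M_k(p,q)+\langle a^{k+1},\mathbf q-Ap\rangle\ \ge\ \ell^k:=tF(p^{k+1})+tG(q^k)+\langle a^{k+1},\zeta^k\rangle,\tag{9}$$

with equality at $(p^{k+1},q^k)$. In particular $m^k\ge\ell^k$. The potential is

$$\Psi^k=2m^k-\ell^k+20\chi^2R^k,\qquad R^k=\|d^k\|^2+\|d^k+d^{k+1}\|^2.$$

**Lemma 1.** *Under Assumption A, the value $m^k$ is attained at a feasible point with $\|\mathbf q-v^k\|\le\chi\|\zeta^k\|$.*

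**Lemma 2.** *Under Assumption A and (4), the sequence $\Psi^k$ is bounded below, and*

$$\Psi^k-\Psi^{k+1}\ge\tfrac12n_k^2,\qquad\|\delta^k\|\le n_k/(1-\sigma).$$

Now consider the MvIB. For a set $J$ of floor constraints with positive floors, let $\mathcal A_J$ be the affine space of $p\in S^L$ that satisfy $\sum_zp_z=\mathbf 1$ and satisfy the constraints in $J$ with equality. Write $\nabla_J$ for the gradient along $\mathcal A_J$. Let $J_k$ be the set of floor constraints active at $(p^{k+1},q^k)$.

**Lemma 3.** *In the setting of Theorem 2, every run is bounded, its encoders stay bounded away from zero for $k\ge1$, and $\|w^{k+1}-w^k\|=O(n_k)$. For large $k$ there is a feasible $\hat p^k\in\mathcal A_{J_k}$ with*

$$\|\hat p^k-p^{k+1}\|+\|\nabla_{J_k}\Phi(\hat p^k)\|=O(n_k),\qquad\Psi^k=t\Phi(\hat p^k)+O(n_k^2).$$

The last two lemmas determine the exponent.

**Lemma 4.** *Let $\Theta_\gamma(p)=\sum_j\alpha_j(\gamma)\psi(l_j(p))$, where the $\alpha_j$ and $l_j$ are real affine functions and $p\in\mathbb R^n$. Let $p(\gamma)$ be an analytic curve on an interval, with $l_j(p(\gamma))>0$ and $\nabla\Theta_\gamma(p(\gamma))=0$. Suppose that $\nabla^2\Theta_2(p(\gamma))$ is invertible along the curve. Then the function $\gamma$ is transcendental over the field $\mathbb R(p)$ generated by the coordinates of the curve.*

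**Lemma 5.** *There is a finite set $E$, with size bounded as in Theorem 2, with the following property. Let $\gamma\notin E$, and let $p$ be a positive critical point of $\Phi|_{\mathcal A_J}$. Then $\Phi|_{\mathcal A_J}$ has exponent $1/2$ at $p$ in each of these cases:*

- *$\eta>0$;*
- *$\eta=0$, and the rows are independent once proportional rows are merged;*
- *$\eta=0$, $J=\emptyset$, and every $\nabla^2\phi(p_z)$ is positive semidefinite.*

*For $\eta=0$, $J=\emptyset$ and almost every reweighting, the exponent is $1/2$ at every positive critical point, for all but finitely many $\gamma$.*

## Appendix B. Proof of Lemma 1

Let $\omega=(p^{k+1},q^k)$, and let $\omega'$ attain $m^k$. Then $\|B(\omega'-\omega)\|=\|\zeta^k\|$. Choose a closed orthant $O$ containing $\omega'-\omega$.

The polyhedron $\{h\in O:Bh=B(\omega'-\omega)\}$ contains no line. Hence $\omega'-\omega=h+h_0$, where $h$ is a convex combination of its vertices and $h_0\in O\cap\ker B$. Each vertex is supported on independent columns of $B$, so $\sqrt V\|h_q\|\le\chi\|\zeta^k\|$.

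Each coordinate of $\omega+h$ and of $\omega+h_0$ lies between the corresponding coordinates of $\omega$ and $\omega'$. The two points therefore lie in the boxes, and they sum to $\omega+\omega'$. Convexity in each coordinate gives

$$M_k(\omega+h)+M_k(\omega+h_0)\le M_k(\omega)+M_k(\omega').$$

Since $Bh_0=0$, inequality (9) gives $M_k(\omega+h_0)\ge M_k(\omega)$. Thus the feasible point $\omega+h$ attains $m^k$. ∎

## Appendix C. Proof of Lemma 2

We omit the index $k$ where possible. Write $\Delta\xi=\xi^{k+1}-\xi^k$, and similarly $\Delta\zeta$ and $\Delta d$. Put $j^2=\|\Delta\xi\|^2+\|\Delta\zeta\|^2$.

*Step 1: second differences.* Using (6) in both directions between consecutive iterates gives $\langle\xi,\zeta\rangle\ge0$. The same use of (7), together with (8), gives

$$\langle d^{k+1}-\xi,\ d^{k+1}-\zeta\rangle\le\sigma\|\delta\|^2.\tag{10}$$

The left side equals $\|\delta\|^2-\langle\xi-\zeta,\delta\rangle$. Hence $(1-\sigma)\|\delta\|\le\|\xi-\zeta\|\le n$, which is the bound on $\delta^k$.

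Expanding (10) instead gives

$$\|d^{k+1}\|^2-\|d^k\|^2+\|\Delta d\|^2+2\langle\xi,\zeta\rangle\le2\sigma\|\delta\|^2.\tag{11}$$

Let $\bar\xi=\xi^k+\xi^{k+1}$, $\bar\zeta=\zeta^k+\zeta^{k+1}$ and $D^k=d^k+d^{k+1}$. By (8), $v^{k+2}-v^k=D^{k+1}-\bar\zeta$ and $b^{k+2}-b^k=\bar\xi-D^{k+1}$. The same computation between the iterates $k$ and $k+2$, with one square dropped, gives

$$\|D^{k+1}\|^2-\|D^k\|^2+2\langle\bar\xi,\bar\zeta\rangle\le2\sigma\|\delta^k+\delta^{k+1}\|^2.\tag{12}$$

Moreover,

$$\langle\bar\xi,\bar\zeta\rangle+\langle\Delta\xi,\Delta\zeta\rangle=2\langle\xi^k,\zeta^k\rangle+2\langle\xi^{k+1},\zeta^{k+1}\rangle\ge0.$$

Therefore $j^2=\|\Delta d\|^2-2\langle\Delta\xi,\Delta\zeta\rangle\le\|\Delta d\|^2+2\langle\bar\xi,\bar\zeta\rangle$. Add (11) and (12), and use $n_{k+1}\le n+j$, $(2n+j)^2\le5(n^2+j^2)$ and $\sigma\le10^{-3}$:

$$R^{k+1}-R^k\le-j^2+\frac{2\sigma}{(1-\sigma)^2}\big[n^2+(2n+j)^2\big]\le-0.98j^2+12.1\sigma n^2.\tag{13}$$

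*Step 2: the two values.* Apply (6) at $k+1$ with $p=p^{k+2}$, and (7) at $k$ with $q=q^{k+1}$. By (8), the terms containing $a^{k+1}$ cancel, and

$$\ell^{k+1}-\ell^k\ge\|\zeta^{k+1}\|^2-\langle\xi,\delta\rangle-\tfrac\sigma2\|\delta\|^2.$$

Evaluate $M_{k+1}$ at the point of Lemma 1, writing $\mathbf q=v^k+h$ with $\|h\|\le\chi\|\zeta\|$. This gives

$$m^{k+1}-m^k\le\langle\Delta\xi-\sigma\delta,h\rangle-\langle\xi^{k+1},\delta\rangle+\tfrac\sigma2\|\delta\|^2.$$

Since $\delta=\xi+\Delta\xi+\Delta\zeta$, the increment of $2m^k-\ell^k$ is at most

$$\begin{aligned}&-n^2-\|\Delta\xi\|^2-\|\Delta d\|^2\\&-\langle\xi,3\Delta\xi+\Delta\zeta\rangle-2\langle\zeta,\Delta\zeta\rangle+2\langle\Delta\xi,h\rangle\\&-2\sigma\langle\delta,h\rangle+\tfrac32\sigma\|\delta\|^2.\end{aligned}$$

By Cauchy–Schwarz, the second line is at most $\sqrt{14+4\chi^2}\,nj\le\frac14n^2+18\chi^2j^2$. The third is at most $4\sigma\chi^2n^2$. Adding $20\chi^2$ times (13) yields

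$$\Psi^{k+1}-\Psi^k\le-\big(\tfrac34-246\sigma\chi^2\big)n^2\le-\tfrac12n^2.$$

*Step 3: lower bound.* Let $\Phi_{\min}$ be the optimal value of (1). By Lemma 1,

$$2m^k-\ell^k\ge m^k\ge t\Phi_{\min}-\chi\|\xi\|\|\zeta\|.$$

Also $R^k\ge\|d^k\|^2\ge n^2$. Hence $\Psi^k\ge t\Phi_{\min}$. ∎

## Appendix D. Proof of Lemma 3

Assumption A holds with (2), so Lemma 2 gives $n_k\to0$.

*Boundedness.* Let $\bar u$ be the image under $A$ of the uniform encoders. Since $\varepsilon,\tau<1/L$, it lies in the relative interiors of both $A\Omega$ and $\{\mathbf q:q\in\Omega_q\}$. Let $\Pi_1$ and $\Pi_2$ project onto the direction spaces of these two sets.

Test (6) and (7) at points a small fixed distance $r$ from $\bar u$, in the directions $\Pi_1a^k$ and $\Pi_2b^k$. Since $F$ and $G$ are bounded,

$$r\big(\|\Pi_1a^k\|+\|\Pi_2b^k\|\big)\le C+\langle a^k,u^k-\bar u\rangle+\langle b^k,v^k-\bar u\rangle.$$

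Substituting $b^k=-a^k-d^k$ gives

$$\|\Pi_1a^k\|+\|\Pi_2a^k\|\le C'\big(1+\|a^k\|\|d^k\|\big).$$

The left side is a norm on the sum of the two direction spaces. The component of $a^k$ orthogonal to that sum is constant, because $\zeta^k$ lies in the sum. Since $d^k\to0$, the sequence $a^k$ is bounded.

*Positivity.* If $\varepsilon=0$, then (6) gives

$$p_i^k(z|x)\propto\exp\Big(-\frac{(A_i^T\nu_i^k)(z,x)}{\gamma_iP_i(x)}\Big).$$

So the encoders are bounded away from zero in every case. As $\zeta^k\to0$, the same eventually holds for $q^k$. Thus, for large $k$, the set $J_k$ involves only positive floors.

*Increments.* Strong convexity of $F$ on $\Omega$ and (6) give $\|p^{k+1}-p^k\|^2\le C\langle\xi^k,\zeta^k\rangle$. Together with the bound on $\delta^k$, this gives $\|w^{k+1}-w^k\|=O(n_k)$.

*The comparison point.* If $J_k=J$ infinitely often, then the face of the feasible set defined by $J$ contains a cluster point, so it is nonempty. The point $(p^{k+1},q^k)$ violates only its consensus equations, by $\zeta^k$. Hoffman's bound gives a point $(\hat p^k,\hat q^k)$ on this face at distance $O(n_k)$.

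The left side of (9) is minimized at $(p^{k+1},q^k)$. Its gradient there vanishes along all directions that preserve the normalizations and the equalities in $J_k$. Its Hessian is bounded near the run, uniformly in $k$. On feasible points it equals $M_k$. Hence $M_k(\hat p^k,\hat q^k)=\ell^k+O(n_k^2)$, and the gradient of $M_k$ along $\mathcal A_{J_k}$ at $\hat p^k$ is $O(n_k)$.

At $\hat p^k$, the function $M_k$ differs from $t\Phi$ by $O(n_k^2)$ in value and by $O(n_k)$ in gradient. Finally, $\ell^k\le m^k\le M_k(\hat p^k,\hat q^k)$, and $R^k=O(n_k^2)$ because $d^{k+1}=\delta^k+\zeta^k$. The estimates follow. ∎

## Appendix E. Proof of Lemma 4

Let $W$ be the matrix of the linear parts of the $l_j$, and put $N(\gamma)=W^T\operatorname{diag}(\alpha_j(\gamma))$. Then

$$\nabla\Theta_\gamma=N(\gamma)(\log l+\mathbf 1),\qquad\nabla^2\Theta_\gamma=N(\gamma)\operatorname{diag}(l)^{-1}W.$$

The hypothesis implies that $W$ is injective.

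Among the functions $\log l_j(p(\gamma))$, choose a maximal family $\omega_1,\dots,\omega_d$ that is rationally independent modulo constants. If $d=0$, then $p$ is constant and the claim is clear. Otherwise,

$$\log l=\text{const}+T\omega$$

for a rational matrix $T$. Let $r$ be the rank of $N(\gamma)T$ over $\mathbb R(\gamma)$, and let $e$ be the transcendence degree of $\mathbb K=\mathbb R(p)$ over $\mathbb R$.

We first show that $r\ge e$. The $\mathbb R$-derivations $\partial$ of $\mathbb K$ form a $\mathbb K$-vector space of dimension $e$, and $\partial\mapsto\partial p$ is injective. After clearing denominators and exponentiating, the last display becomes a system of multiplicative identities among the $l_j$ in $\mathbb K$. Their logarithmic derivatives show that $\operatorname{diag}(l)^{-1}W\partial p$ lies in the column space of $T$.

So the invertible matrix $\nabla^2\Theta_2(p)$ maps an $e$-dimensional space into the column space of $N(2)T$. Hence $r\ge\operatorname{rank}N(2)T\ge e$.

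Criticality says that $N(\gamma)T\omega$ has entries in $\mathbb R[\gamma]$. These are $r$ independent linear equations for $\omega$ over $\mathbb R(\gamma)$. Since each $e^{\omega_i}$ lies in $\mathbb K$, Ax's theorem gives

$$d+1\le\operatorname{trdeg}\mathbb K(\gamma,\omega)\le\operatorname{trdeg}\mathbb K(\gamma)+d-r.$$

Thus $\operatorname{trdeg}\mathbb K(\gamma)\ge r+1\ge e+1$. ∎

## Appendix F. Proof of Lemma 5

Write $H_z=\nabla^2\phi(p_z)$, taken on $S$. Call a row *free* if no constraint in $J$ involves it. Call a positive $p\in\mathcal A_J$ *reduced* if $\eta>0$, or if its free rows are linearly independent.

*Step 1: the Hessian at $\gamma=2$.* At this parameter,

$$\nabla^2\phi(r)[h,h]=2\sum_{i,x}\kappa_iP_i(x)\frac{h_i(x)^2}{r_i(x)}-\frac{q_0(h)^2}{q_0(r)+\eta}-\sum_yP(y)\frac{q_y(h)^2}{q_y(r)+\eta}.$$

By Cauchy–Schwarz, each subtracted term is at most half of the first term. For $h\ne0$, equality for the $q_0$ term requires $\eta=0$ and $h\in\mathbb Rr$.

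A row that is not free cannot be rescaled within $\mathcal A_J$, because its floor is positive. So at a reduced point, the Hessian of $\Phi|_{\mathcal A_J}$ for $\gamma=2$ is positive definite. The same holds for each $H_z$ restricted to $S_0=\ker q_0$.

*Step 2: the exceptional set.* Let $\mathcal D(\gamma,p)$ be the product of the determinants of the Hessian of $\Phi|_{\mathcal A_J}$ and of the forms $H_z|_{S_0}$. It is polynomial in $\gamma$ and rational in $p$. Let $E$ consist of those $\gamma>0$ for which $\mathcal D$ vanishes at some reduced critical point, for some $J$ and some number of rows at most $L$. The floor inequalities are not imposed here.

The set $E$ is definable. If it were infinite, then for one choice of $J$ and of the number of rows there would be an analytic curve of reduced critical points with $\mathcal D(\gamma,p(\gamma))=0$. Step 1 gives $\mathcal D(2,p(\gamma))>0$. Thus $\gamma$ would be a root of a nonzero polynomial over $\mathbb R(p)$, contradicting Lemma 4 in affine coordinates on $\mathcal A_J$.

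So $E$ is finite. It depends definably on the source, weights, floors and offset, which gives the uniform bound on its size. From now on let $\gamma\notin E$. If $\eta>0$, all positive critical points are nondegenerate, and the exponent is $1/2$.

*Step 3: a criterion for $\eta=0$.* By homogeneity, $\nabla\phi(sr)=\nabla\phi(r)$, $\nabla^2\phi(sr)=s^{-1}\nabla^2\phi(r)$ and $H_zp_z=0$. Since $S=S_0\oplus\mathbb Rp_z$, we have $\ker H_z=\mathbb Rp_z$ at reduced critical points. Put

$$\mathcal K=\Big\{(s_zp_z)_z:\ \sum_zs_zp_z=0,\ \ s_z=0\text{ unless row }z\text{ is free}\Big\}.$$

All points of $p+\mathcal K$ near $p$ are critical and have the same value.

It suffices to show that the kernel of the Hessian at $p$ is contained in $\mathcal K$. Indeed, at distance $s$ from $p+\mathcal K$ and near $p$, Taylor's formula then gives $|\Phi-\Phi(p)|\le Cs^2$ and $\|\nabla_J\Phi\|\ge s/C$.

A kernel vector is a direction $h=(h_z)$ of $\mathcal A_J$ such that, for some $\beta\in S$, each $H_zh_z-\beta$ is a combination of the constraints in $J$ on row $z$. In particular, $H_zh_z=\beta$ on free rows.

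*Step 4: rows independent after merging.* Replace each class of proportional free rows by its sum, and sum the $h_z$ in the same way. The merged point is critical and reduced.

If $p_z=\theta_z\tilde p$ within a class, with $\sum\theta_z=1$, then $\nabla^2\phi(\tilde p)h_z=\theta_z\beta$. So the merged vector is a kernel vector at the merged point, and it must vanish. Hence $h_z=0$ on rows that are not free. If there is a free row, then also $\beta=0$, so $h_z\in\mathbb Rp_z$ on every free row. Thus $h\in\mathcal K$.

*Step 5: the case $J=\emptyset$.* Criticality now means that all the $\nabla\phi(p_z)$ are equal. Fix $z_0$. The polytope $\{s\ge0:\sum_zs_zp_z=\mathbf 1\}$ contains the all-ones vector, so it has a vertex with $s_{z_0}>0$. The nonzero rows $s_zp_z$ at this vertex form a reduced critical point. Therefore $\ker H_{z_0}=\mathbb Rp_{z_0}$.

It remains to prove that $\beta=0$. If every $H_z\succeq0$, this follows from

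$$\sum_z\langle h_z,H_zh_z\rangle=\Big\langle\beta,\sum_zh_z\Big\rangle=0.$$

*Step 6: reweightings.* For the source reweighted by $\mu$, multiply each row entrywise by $\mu$. Up to linear terms whose sum is constant, its objective becomes $\sum_z\phi(p_z)$, with $p_z\in S$ and $\sum_zp_z=\mu$.

Drop the normalization of $\mu$. Consider the definable set of pairs $(\gamma,\mu)$ for which some positive critical point has a kernel vector with $\beta\ne0$. If this set had positive measure, such critical points could be chosen analytically over a ball.

Let $\alpha$ be the common value of the $\nabla\phi(p_z)$. Differentiating in any direction $\dot\mu\in S$ gives $H_z\dot p_z=\dot\alpha$ and $\sum_z\dot p_z=\dot\mu$. Then

$$\langle\beta,\dot\mu\rangle=\sum_z\langle H_zh_z,\dot p_z\rangle=\Big\langle\sum_zh_z,\dot\alpha\Big\rangle=0,$$

which contradicts $\beta\ne0$.

The set is therefore null, and it is invariant under scaling of $\mu$. By Fubini's theorem, for almost every normalized $\mu$ its section in $\gamma$ is null. Being definable, that section is finite. Outside its union with the set $E$ of the reweighted source, Steps 3 and 5 give the exponent $1/2$. ∎

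## Appendix G. Proof of Theorems 1 and 2

Lemma 2 gives $\sum_kn_k^2<\infty$. The increments and residuals in Theorem 1 are all $O(n_k)$. At a cluster point, (6) and (7) pass to the limit with $u=v$ and $b=-a$, and these are the stationarity conditions. This proves Theorem 1.

For Theorem 2, let $\Psi^\infty=\lim_k\Psi^k$ and $e_k=\Psi^k-\Psi^\infty$. If some $e_k$ vanishes, the run is eventually constant. Assume otherwise.

Fix a set $J$ that occurs infinitely often among the $J_k$. By Lemma 3, the cluster points of the corresponding $\hat p^k$ form a compact set of positive critical points of $\Phi|_{\mathcal A_J}$, all with $t\Phi=\Psi^\infty$. Cover these finitely many compact sets by finitely many Łojasiewicz neighborhoods, and let $\theta\in[1/2,1)$ be the largest exponent used. Lemma 3 gives $e_k^\theta\le Cn_k$ for large $k$.

Combining this with Lemma 2 and the concavity of $s^{1-\theta}$ gives

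$$e_k-e_{k+1}\ge\frac{e_k^{2\theta}}{2C^2},\qquad e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge\frac{1-\theta}{2C}\,n_k.$$

By the second inequality and Lemma 3, the run has finite length. It converges to a point $w^*$ with $\|w^k-w^*\|=O(e_k^{1-\theta})$. The limit is stationary by Theorem 1 and has positive encoders by Lemma 3.

By the first inequality, $e_k$ decreases geometrically if $\theta=1/2$, and $e_k=O(k^{-1/(2\theta-1)})$ otherwise. This proves (a).

Each $J$ that occurs infinitely often consists of constraints active at $w^*$, and $p^*$ is now the only cluster point. In cases (b), (c) and (d), Lemma 5 allows $\theta=1/2$ for every such $J$. The convergence is then linear. ∎
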